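# The Skew-Symmetric Phase Transition of Weight-Tied Linear Transformers in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A weight-tied linear transformer with $L$ layers solves in-context linear regression by $L$ steps of preconditioned gradient descent. For two layers in dimension $d=2$, Ott proved that the optimal preconditioner has a skew-symmetric part exactly when the context length $n$ is at least $15$.

We solve the **two-layer problem in every dimension**. There is a single transition, given by an explicit algebraic criterion and located at $n=d^2/2+2d+67/9+O(1/d)$. Below it, the unique global minimiser is scalar. Above it, every global minimiser acts by the same scaled rotation in $\lfloor d/2\rfloor$ orthogonal planes.

For **deeper transformers**, the transition occurs much earlier. For every fixed $L\ge3$, a context length linear in $d$ forces a skew-symmetric part. For $C_\varepsilon\log d\le L\le c_\varepsilon d$, we locate the transition sharply: the optimum is scalar if $n\le(1-\varepsilon)d$ and non-symmetric if $n\ge(1+\varepsilon)d$.

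# 1 Introduction

## 1.1 Background

Under the sparse parametrisation of Ahn et al. [Ahn+23], one layer of linear attention performs one preconditioned gradient step on the examples in its prompt. If all layers share their weights, training selects a single $d\times d$ preconditioner. For isotropic Gaussian data, the loss is invariant under orthogonal conjugation, which makes a multiple of the identity the natural candidate.

Ott [Ott26, Theorem 2.5.7] showed that this candidate can fail. For $d=L=2$, it is optimal when $n\le14$, while for $n\ge15$ there are two global minimisers with opposite nonzero skew-symmetric parts. The same work shows that the optimum is scalar when $L=1$ or $n=1$.

## 1.2 Motivation

For other dimensions and depths, the evidence in [Ott26] is numerical. Experiments with $d,L\le10$ are summarised there by the fit

$$n_{\rm crit}(d,L)\approx6.95+0.45\,d+12.67\,d^{1.44}/L^{2.43},\tag{1.1}$$

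and the experiments at $L=10$ follow the rule $n_{\rm crit}=d+4$. This leaves open whether the transition occurs for all $d,L\ge2$, how it scales, and what the global minimisers of this non-convex loss are.

## 1.3 Contributions

**Contributions for two layers** Theorem 3.7 gives the exact threshold and the form of the global minimisers for all $n$ and all $d\ge2$. The first critical context lengths are:

| $d$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $n_{\rm crit}(d,2)$ | 15 | 20 | 25 | 31 | 39 |

The first entry recovers Ott's theorem, and the last confirms a value he found experimentally. A key step is that every stationary point of the loss is a normal matrix.

**Contributions for deeper transformers** For every fixed $L\ge3$ and all $d\ge2$, Theorem 4.5 shows that the optimum is scalar for $n\le c_Ld^{1-1/(L-1)}$ and non-symmetric for $n\ge C_Ld$. Symmetry therefore breaks for every $d,L\ge2$, and only $L=2$ has a quadratic threshold. Theorem 4.6 places the transition at $n=(1+o(1))d$ when $\log d\ll L\ll d$. Thus (1.1) does not extrapolate to high dimension, whereas the slope in the rule $d+4$ is correct in this range of depths.

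# 2 In-context learning via linear regression

Throughout, $d,L\ge2$ and $n\ge1$. The Frobenius norm is written $\|\cdot\|$. We put $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

**Definition 2.1** (Weight-tied loss). Let $X\in\mathbb R^{d\times n}$ have independent standard normal entries, and let $W=XX^\top$. For $A\in\mathbb R^{d\times d}$, define

$$f(A)=\mathbb E\big\|(I-AW)^L\big\|^2 .$$

*Remark* 2.2. By [Ott26, Proposition 2.4.16], the in-context loss for isotropic data satisfies $f_I(nA^\top)=f(A)$. For covariates $\mathcal N(0,\Sigma)$ and tasks $\mathcal N(0,\Sigma^{-1})$, write $\Sigma=\mathbf L\mathbf L^\top$. By [Ott26, Lemma 2.4.14], the minimisers of $f_\Sigma$ are the matrices $n\mathbf L^{-\top}A^\top\mathbf L^{-1}$ with $A$ minimising $f$. Such a matrix is symmetric exactly when $A$ is, so our thresholds hold for every $\Sigma\succ0$.

**Proposition 2.3** (The symmetric optimum). *The function $f$ is coercive and therefore attains its minimum. Among symmetric matrices it has a unique minimiser, which has the form $a_*I$ with $a_*>0$.*

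*Proof.* The number $f(A)^{1/2}$ is the $L^2$ norm of a matrix polynomial in $X$ of degree at most $2L$, with quadratic part $-LAXX^\top$. Taking the quadratic part is a continuous operation on this finite-dimensional space. Hence $f(A)\ge c\|A\|^2$ for some $c>0$.

For symmetric $S$, the matrices $I-SW$ and $I-W^{1/2}SW^{1/2}$ have the same eigenvalues. Schur's inequality gives

$$f(S)\ge\mathbb E\operatorname{tr}(I-W^{1/2}SW^{1/2})^{2L},$$

with equality for scalar $S$. The right side is convex in $S$. It is strictly convex, since it has degree $2L$ on every line. Averaging over orthogonal conjugations gives $f(S)\ge f(\frac{\operatorname{tr}S}{d}I)$, with equality only for scalar $S$. Finally, $a\mapsto f(aI)$ is strictly convex and has negative derivative at $0$. □

Thus either $a_*I$ is a global minimiser, or every global minimiser has a nonzero skew-symmetric part.

# 3 Analytic case: $L=2$

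## 3.1 The loss as a polynomial

In this section and Appendix B, we use the constants

$$\begin{gathered}
m=n+d+1,\qquad p=mn+4,\qquad q=m+2n+2,\qquad e=m+n+1,\\
v=(n+1)m+n+3,\qquad g=(n+1)e+n+3,\\
P=(n+1)p+2q,\qquad w=P+2g,\qquad D=(n-1)(n+d-1).
\end{gathered}$$

They satisfy $p-q=D$ and $P-2g=nD$. To a matrix $A$ we attach the invariants

$$\begin{gathered}
t=\operatorname{tr}A,\qquad s=\operatorname{tr}A^2,\qquad c=\|A\|^2,\qquad u=\operatorname{tr}(A^2A^\top),\\
\alpha=\|AA^\top\|^2,\qquad\beta=\|A^2\|^2,\qquad\gamma=\operatorname{tr}(A^3A^\top),
\end{gathered}$$

and we put $y=2v-gt$.

**Lemma 3.1** (Expansion of the loss). *The function $F=(f-d)/n$ equals*

$$\begin{aligned}F={}&-4t+2t^2+2ns+(4m+2-4et+qt^2)c+pc^2+qcs\\&-2yu+(n+1)p\beta+2q\alpha+2g\gamma.\end{aligned}\tag{3.1}$$

*Proof.* See Appendix B.1. □

## 3.2 Stationary point analysis

**Lemma 3.2** (Normality). *Every stationary point of $f$ satisfies $AA^\top=A^\top A$.*

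*Proof.* Let $Z=AA^\top-A^\top A$. Choose an orthonormal basis in which $Z=\operatorname{diag}(h_1,\dots,h_d)$, and split $A=S+K$ into symmetric and skew-symmetric parts.

We differentiate along $\exp(\varepsilon Z)A\exp(-\varepsilon Z)$ at $\varepsilon=0$. The derivative of a function $\Psi$ is $\operatorname{tr}(Z[\nabla\Psi,A^\top])$. The invariants $t$ and $s$ are constant, and

$$\begin{gathered}
\dot c=2\sum_ih_i^2,\qquad\dot u=4\sum_ih_i^2S_{ii},\qquad
\dot\alpha=4\sum_{i,j}(h_i^2+h_j^2)(S_{ij}^2+K_{ij}^2),\\
\dot\beta=2\sum_{i,j}(h_i+h_j)^2(S_{ij}^2+K_{ij}^2),\qquad
\dot\gamma=2\sum_{i,j}(h_i^2+h_ih_j+h_j^2)(S_{ij}^2-K_{ij}^2).
\end{gathered}$$

The partial derivative of (3.1) with respect to $c$ is

$$4m+2-4et+qt^2+(2p+q)\|S\|^2+(2p-q)\|K\|^2 .$$

For $i\ne j$, the total coefficient of $K_{ij}^2$ in $\dot F$ is therefore at least

$$2\big((n+1)p-g\big)(h_i+h_j)^2+(4p+6q-2g)(h_i^2+h_j^2).$$

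This is nonnegative, because $(n+1)p-g=n^3-1+(n^2-1)d$ and $4p+6q-2g=2nd+12+4q$. Drop these terms, as well as the off-diagonal terms $S_{ij}^2$ in $\dot\alpha,\dot\beta,\dot\gamma$. What remains is $\dot F\ge2\sum_ih_i^2Q(S_{ii})$, where

$$Q(x)=(4P+6g)x^2-4yx+4m+2-4et+qt^2+(2p+q)\|S\|^2 .$$

With $r=1-(n+1)x-t$, expansion gives

$$\begin{aligned}Q(x)={}&(d+1)(2r+t)^2+(4n+2)r^2-4(n+5)rx-8xt\\&+(2n^2+2nd+34n+10d+44)x^2+\big[(2p+q)\|S\|^2-nt^2\big].\end{aligned}$$

Since $2p+q\ge(2n+1)d$ and $\|S\|^2\ge t^2/d$, the bracket is at least $2t^2$. Completing the squares in $(4n+2)r^2-4(n+5)rx$ and $2t^2-8xt$ costs at most $(n+23)x^2+8x^2$. So $Q$ dominates a positive definite form in $(r,x,t)$. This triple is nonzero, since $r+(n+1)x+t=1$. Hence $Q>0$, and $\dot F=0$ forces $Z=0$. □

Let $A$ be normal, with eigenvalues of real part $x_j$ and squared imaginary part $\rho_j$ for $j=1,\dots,d$. Then $t=\sum x_j$. With $\sigma=\sum x_j^2$ and $\tau=\sum\rho_j$, formula (3.1) becomes

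$$\begin{aligned}G(\mathbf x,\boldsymbol\rho)={}&-4t+2t^2+2n(\sigma-\tau)+(4m+2-4et+qt^2)(\sigma+\tau)\\&+(p+q)\sigma^2+2p\sigma\tau+D\tau^2\\&+\sum_j\big[wx_j^4-2yx_j^3+\rho_j(2Px_j^2-2yx_j)+nD\rho_j^2\big].\end{aligned}$$

We consider $G$ on all of $\mathbb R^d\times[0,\infty)^d$. This relaxes the requirement that non-real eigenvalues come in pairs.

At a given point, the partial derivatives of $G$ in $x_j$ and $\rho_j$ equal $\varphi_x(x_j,\rho_j)$ and $\varphi_\rho(x_j,\rho_j)$, where

$$\varphi(x,\rho)=wx^4-2yx^3+C_1x^2+C_0x+\rho(2Px^2-2yx+C_2)+nD\rho^2 .$$

The coefficients are evaluated at that point and do not depend on $j$. We only need

$$\begin{aligned}C_1&=6n+4d+6-4et+qt^2+2(p+q)\sigma+2p\tau,\\C_2&=2n+4d+6-4et+qt^2+2p\sigma+2D\tau.\end{aligned}$$

Define

$$\eta=\min_x(6wx^2-6yx+C_1),\qquad\theta=\min_x(2Px^2-2yx+C_2).$$

**Lemma 3.3** (Two quadratic inequalities). *The following hold at every point $(\mathbf x,\boldsymbol\rho)$.*

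1. *If $n\le6$, then $\theta>0$.*
2. *If $n\ge7$, then $\eta+4\theta>0$, and $\theta$ is bounded below by a constant depending only on $n$.*

*Proof.* See Appendix B.2. □

**Lemma 3.4** (Uniqueness of the eigenvalue pair). *Suppose that $\varphi_\rho$ vanishes at some point with $\rho>0$. Then $\varphi(\cdot,0)$ is strictly convex, and the system*

$$\varphi_x=0,\qquad\rho\ge0,\qquad\varphi_\rho\ge0,\qquad\rho\varphi_\rho=0\tag{3.2}$$

*has at most one solution.*

*Proof.* The assumption gives $\theta\le-2nD\rho\le0$. By Lemma 3.3, we have $n\ge7$ and $\eta>4|\theta|$, which proves the first claim. For $n\ge7$ and $d\ge2$,

$$nD-2g=n(n-1)^2-2(2n^2+5n+5)+d(n^2-3n-2)>0,$$

so $P\le2nD$.

Put $\chi(x)=2Px^2-2yx+C_2$. The function

$$\psi(x)=\min_{\rho\ge0}\varphi(x,\rho)=\varphi(x,0)-\frac{\chi(x)_-^2}{4nD}$$

is $C^1$ and piecewise polynomial. Where $\chi>0$, we have $\psi''\ge2\eta$. Where $\chi<0$, we have $\chi'^2=8P(\chi-\theta)\le8P|\theta|$, and so

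$$\psi''\ge2\eta-\frac{\chi'^2}{2nD}\ge2\eta-8|\theta|>0.$$

A solution of (3.2) has $\psi'(x)=0$ and $\rho=\chi(x)_-/(2nD)$. It is therefore unique. □

## 3.3 The critical context length

On constant vectors, $G(a\mathbf 1,\rho\mathbf 1)=d\,\Phi(a,\rho)$, where

$$\begin{aligned}
\Phi(a,\rho)&=F_0(a)+\Theta(a)\rho+D(n+d)\rho^2,\\
F_0(a)&=-4a+6ma^2-4M_3a^3+M_4a^4,\\
\Theta(a)&=2(n+2d+3)-4M_3a+Ta^2.
\end{aligned}$$

With $V=nd+n+d+3$, the coefficients are

$$M_3=m^2+V,\qquad M_4=m^3+3mV+2V+4m,\qquad T=2P+2(g+p)d+qd^2.$$

**Lemma 3.5** (The reduced problem). *For $n\ge2$, the function $\Phi$ has a unique minimiser $(a_\circ,\rho_\circ)$ on $\mathbb R\times[0,\infty)$. If $\Theta(a_*)\ge0$, it is $(a_*,0)$. Otherwise $\rho_\circ>0$.*

*Proof.* Minimising over $\rho$ leaves the $C^1$ function $\widetilde\Phi=F_0-\Theta_-^2/(4D(n+d))$. It is coercive, since $\Theta_-$ is bounded. Expansion gives

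$$2M_3^2-(n+2d+3)T=2n^3-(d^2-2d)n^2-(3d^3+6d^2+24d+38)n-(d^3+25d^2+58d+28).$$

Where $\Theta<0$, it follows that

$$\Theta'^2=4T\Theta+8\big(2M_3^2-(n+2d+3)T\big)\le16n^3.$$

Since $D(n+d)\ge(n^2-1)(n+2)\ge n^3$, we obtain $\widetilde\Phi''\ge F_0''-8$ on each polynomial piece.

Next, $F_0''\ge12(mM_4-M_3^2)/M_4$. This exceeds $8$, because $2m\le V\le m^2/2$ gives

$$3(mM_4-M_3^2)-2M_4=3V(m^2-V)-2m^3+12m^2-4V-8m>0.$$

So $\widetilde\Phi$ is strictly convex. If $\Theta(a_*)\ge0$, then $\widetilde\Phi'(a_*)=F_0'(a_*)=0$, and the minimiser is $(a_*,0)$. Conversely, $\rho_\circ=0$ forces $a_\circ=a_*$ and $\Theta(a_*)\ge0$. □

For real $n\ge1$, let $z=z(n)>0$ be the unique real root of

$$z^3+3Vz=2V+4m,\tag{3.3}$$

and define

$$\begin{aligned}\Gamma_d(n)={}&-2n^2+(d^2+2d+8)n+d^3+3d^2+10d+10\\&+4(n+d^2+2d-1)z+2(n+2d+3)z^2.\end{aligned}\tag{3.4}$$

**Lemma 3.6** (A single crossing). *The function $\Gamma_d$ has a unique zero $\nu_d>1$. We have $a_*=1/(m+z)$, and $\Theta(a_*)<0$ if and only if $n>\nu_d$. As $d\to\infty$,*

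$$\nu_d=\tfrac12d^2+2d+\tfrac{67}9+O(1/d).$$

*Proof.* The substitution $a=1/(m+z)$ turns $F_0'(a)=0$ into (3.3). It also gives $(m+z)^2\Theta(a_*)=\Gamma_d(n)$.

Let $z_\infty=(2d+6)/(3d+3)$. At $z_\infty$, the left side of (3.3) minus the right side equals $z_\infty^3+8/(d+1)-4d<0$. Hence $z>z_\infty$. Differentiating (3.3) in $n$ gives

$$(z^2+V)z'=(d+1)(z_\infty-z)<0.$$

By (3.4), the function $\Gamma_d(n)/n$ is therefore strictly decreasing. It is positive at $n=1$ and tends to $-\infty$, so it has exactly one zero.

Equation (3.4) gives $\nu_d>d^2/2$, and then $z(\nu_d)=2/3+O(1/d)$. Dividing $\Gamma_d(\nu_d)=0$ by $\nu_d$ yields

$$2\nu_d=d^2+2d+8+\frac{32}9+\frac{d^3+\frac{17}3d^2}{\nu_d}+O(1/d).$$

This shows first that $\nu_d=d^2/2+O(d)$, and next that $\nu_d=d^2/2+2d+O(1)$. The fraction with denominator $\nu_d$ is then $2d+10/3+O(1/d)$, which proves the expansion. □

## 3.4 Global minimisers

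Call a real matrix $J$ a *quarter turn* if $J^\top=-J$ and $J^2=-I$.

**Theorem 3.7** (Global minimisers for two layers). *Let $L=2$, $d\ge2$ and $n\ge1$.*

1. *If $n\le\nu_d$, the unique global minimiser of $f$ is $I/(m+z)$.*
2. *If $n>\nu_d$ and $d$ is even, the global minimisers are exactly the matrices $a_\circ I+\sqrt{\rho_\circ}\,J$, where $J$ is a quarter turn. Here $\rho_\circ>0$.*
3. *If $n>\nu_d$ and $d$ is odd, every global minimiser is orthogonally similar to $(aI_{d-1}+kJ)\oplus(a')$, for some $a,a'\in\mathbb R$, $k>0$ and quarter turn $J$.*

*In particular, the critical context length is $n_{\rm crit}(d,2)=\lfloor\nu_d\rfloor+1$.*

*Proof.* By Lemma 3.2, a global minimiser is normal. Moving the two members of a non-real conjugate pair together shows that the pair solves (3.2) with $\rho>0$.

If $n\le6$, this is impossible by Lemma 3.3. The minimiser is then symmetric and equals $a_*I$. Lemma 3.3 at $(a_*\mathbf 1,\mathbf 0)$ also gives $\Theta(a_*)>0$, so $n<\nu_d$.

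Let $n\ge7$. Lemma 3.3 gives $G(\mathbf x,\boldsymbol\rho)\ge G(\mathbf x,\mathbf 0)-C\tau+D\tau^2$ for a constant $C$. By Proposition 2.3, the relaxed function $G$ is coercive and attains its minimum. At a minimiser, every pair $(x_j,\rho_j)$ solves (3.2). If some $\rho_j>0$, these pairs coincide by Lemma 3.4. Otherwise they coincide by Proposition 2.3. Lemma 3.5 now shows that $(a_\circ\mathbf 1,\rho_\circ\mathbf 1)$ is the unique minimiser of $G$.

If $\rho_\circ=0$ or $d$ is even, this point is realised by real normal matrices, namely those listed in parts 1 and 2. Lemmas 3.5 and 3.6 complete these two cases.

Finally, let $d$ be odd and $n>\nu_d$. Since $\Theta(a_*)<0$, turning two eigenvalues of $a_*I$ into a nearby conjugate pair lowers the loss. So a global minimiser has a non-real pair. By Lemma 3.4, all its non-real pairs coincide, and all its real eigenvalues equal the unique zero $a'$ of $\varphi_x(\cdot,0)$. If $a'$ were a multiple eigenvalue, two copies could be moved into a conjugate pair, and minimality would give $\varphi_\rho(a',0)\ge0$. Then $(a',0)$ would be a second solution of (3.2). Hence $a'$ is simple. □

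# 4 Deeper transformers

The auxiliary notation of Section 3 is not used here.

## 4.1 Short contexts

For $n<d$, a non-scalar preconditioner moves the iterates out of the span of the examples. We show that the resulting error outweighs any gain within that span. Let $\lambda_1,\dots,\lambda_n$ be the nonzero eigenvalues of $W$, and put

$$\mathcal E(a)=\mathbb E\sum_{i=1}^n(1-a\lambda_i)^{2L},\qquad\mathcal E_*=\mathcal E(a_*),\qquad\vartheta=\frac{n(d-n)}{(d-1)(d+2)}.$$

Then $f(aI)=d-n+\mathcal E(a)$.

**Proposition 4.1** (A criterion for scalar optimality). *If $n<d$ and $\mathcal E_*^{1-1/L}\le\vartheta/(10^4L^2)$, then $a_*I$ is the unique global minimiser of $f$.*

*Proof.* Let $A=aI+B$ be a global minimiser, with $\operatorname{tr}B=0$. Put $\kappa_*=\mathcal E_*^{1/(2L)}\in(0,1)$.

**Step 1: Decomposition.** Write $W=U\Lambda U^\top$, where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $U$ is an independent uniform orthonormal $n$-frame. Set

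$$R=I_n-U^\top AU\Lambda,\qquad Y=\Lambda\sum_{j<L}R^j,\qquad\Pi=I-UU^\top.$$

Then $(I-AW)^L=I-AUYU^\top$ and $U^\top AUY=I_n-R^L$. Splitting into orthogonal blocks gives

$$f(A)=d-n+\mathbb E\|R^L\|^2+\mathcal P,\qquad\mathcal P=\mathbb E\|\Pi BUY\|^2.$$

By minimality,

$$\mathbb E\|R^L\|^2+\mathcal P\le\mathcal E_*.\tag{4.1}$$

**Step 2: The error outside the span.** For a uniform orthonormal pair $u,v$, we have

$$\mathbb E(u^\top Bv)^2=\frac{(d+1)\|B\|^2-\operatorname{tr}B^2}{d(d-1)(d+2)}.$$

Hence $\mathbb E\|\Pi BU\|^2\ge\vartheta\|B\|^2$. Also $\|\Pi BU\|\le\|B\|$ always.

By (4.1), the event $\|R^L\|_{\rm op}\le1/2$ fails with probability at most $4\mathcal E_*\le\vartheta/2$. On this event, $Y^{-1}=(I_n-R^L)^{-1}U^\top AU$ has operator norm at most $2(|a|+\|B\|)$. Therefore

$$\mathcal E_*\ge\mathcal P\ge\frac{\vartheta\|B\|^2}{8(|a|+\|B\|)^2}.$$

The hypothesis says that $\mathcal E_*/\vartheta\le\kappa_*^2/(10^4L^2)$. It follows that $a\ne0$ and that $\delta=\|B\|/|a|$ satisfies

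$$\delta\le\frac{\kappa_*}{30L},\qquad\mathcal P\ge\frac{\vartheta\delta^2}9.\tag{4.2}$$

**Step 3: The gain within the span.** Expand $\mathbb E\|R^L\|^2$ along the segment from $aI$ to $A$. The linear term vanishes, because $\mathbb E[U^\top BU]=0$ and $U$ is independent of $\Lambda$.

Let $\varrho=\|I_n-a\Lambda\|_{\rm op}$, so that $\|U^\top BU\Lambda\|\le\delta(1+\varrho)$. The second derivative of $\|R^L\|^2$ is a sum of $2L(2L-1)$ traces. Each has absolute value at most

$$\delta^2(1+\varrho)^2\big(\varrho+\delta(1+\varrho)\big)^{2L-2}.$$

Put $\kappa=\mathcal E(a)^{1/(2L)}\ge\kappa_*$. The $L^{2L}$ norms of $\varrho$ and $1+\varrho$ are at most $\kappa$ and $2\kappa/\kappa_*$. By the inequalities of Hölder and Minkowski and by (4.2), the Taylor remainder has absolute value at most

$$8L^2\delta^2\kappa_*^{-2}\Big(1+\frac1{15L}\Big)^{2L}\mathcal E(a)\le10L^2\delta^2\kappa_*^{-2}\,\mathcal E(a).$$

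Since $10L^2\delta^2\kappa_*^{-2}<1$ and $\mathcal E(a)\ge\mathcal E_*$, we get

$$\mathbb E\|R^L\|^2\ge\mathcal E_*-10L^2\delta^2\mathcal E_*^{1-1/L}\ge\mathcal E_*-\vartheta\delta^2/1000.$$

Together with (4.1) and (4.2), this forces $\delta=0$. Proposition 2.3 then gives $A=a_*I$. □

## 4.2 Long contexts

Let $n\ge d$, and list the eigenvalues $\lambda_1,\dots,\lambda_d$ of $W$ in uniformly random order. Put

$$N=2L-2,\qquad\Delta_k(x,y)=\frac{x^k-y^k}{x-y},\qquad H=4\Delta_L^2-2L\Delta_{2L-1}.$$

**Lemma 4.2** (Second variation). *Let $K$ be skew-symmetric and $x_i=1-a\lambda_i$. Then*

$$f(aI+\varepsilon K)=f(aI)+\frac{\varepsilon^2\|K\|^2}2\,\mathbb E\big[\lambda_1\lambda_2H(x_1,x_2)+(\lambda_1-\lambda_2)^2\Delta_L(x_1,x_2)^2\big]+O(\varepsilon^3).$$

*Proof.* Let $\widetilde K$ be $K$ written in a Haar-distributed eigenbasis of $W$. In this basis, the off-diagonal entries of $(I-(aI+\varepsilon K)W)^L$ are $-\varepsilon\widetilde K_{ij}\lambda_j\Delta_L(x_i,x_j)+O(\varepsilon^2)$. The diagonal entries are

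$$x_i^L-\varepsilon^2\sum_j\widetilde K_{ij}^2\lambda_i\lambda_j\,\partial_x\Delta_L(x_i,x_j)+O(\varepsilon^3).$$

Sum the squares of the entries, and use the identity

$$x^L\partial_x\Delta_L+y^L\partial_y\Delta_L=L\Delta_{2L-1}-\Delta_L^2.$$

The coefficient of $\varepsilon^2$ is $\sum_{i<j}\widetilde K_{ij}^2[(\lambda_i+\lambda_j)^2\Delta_L^2-2L\lambda_i\lambda_j\Delta_{2L-1}]$, with arguments $(x_i,x_j)$. The eigenbasis is independent of the eigenvalues, and $\mathbb E\widetilde K_{ij}^2=\|K\|^2/(d(d-1))$ for $i\neq j$. Taking expectations proves the claim. □

**Lemma 4.3** (A pointwise bound). *For all real $x,y$,*

$$H(x,y)\le2(L-1)\big[(x^{N-1}y)_++(xy^{N-1})_+\big]-(L-2)(x^N+y^N).$$

*Proof.* Write $\sigma_j=x^{N-j}y^j+x^jy^{N-j}$. Comparing coefficients gives

$$H=L\sigma_{L-1}-2\sum_{j=0}^{L-2}(j+1)(L-2-j)(\sigma_j-\sigma_{j+1}).$$

If $xy\ge0$, then $\sigma_0\ge\sigma_1\ge\dots\ge\sigma_{L-1}$. Hence $H\le L\sigma_1-(L-2)(\sigma_0-\sigma_1)$, which is the claim.

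If $xy<0$, the Cauchy–Schwarz inequality gives

$$\Delta_L^2\le\frac{|x|^{2L-1}+|y|^{2L-1}}{|x|+|y|}=\Delta_{2L-1}.$$

Also $\Delta_{2L-1}\ge\sigma_0/2$ by Chebyshev's sum inequality. Hence $H\le-(2L-4)\Delta_{2L-1}\le-(L-2)\sigma_0$. □

We normalise the Gaussian orthogonal ensemble (GOE) to have off-diagonal variance $1$, and the semicircle law to have support $[-2,2]$.

**Lemma 4.4** (The limiting sign). *Let $L\ge3$. Let $x,y$ be either two distinct, uniformly chosen eigenvalues of a $d\times d$ GOE matrix, or two independent semicircular variables. Then $\mathbb EH(x,y)<0$.*

*Proof.* Put $\mu_k=\mathbb Ex^k$. In the GOE case, integration by parts against the density $\prod_{i<j}|x_i-x_j|\exp(-\sum_i x_i^2/4)$ gives

$$\mathbb E\Big[\operatorname{div}v+\sum_{i<j}\frac{v_i-v_j}{x_i-x_j}-\frac12\sum_ix_iv_i\Big]=0$$

for every polynomial vector field $v$. The choices $v_i=x_i^{N-1}$, $v_i=x_1^{N-1}$ and $v_i=x_1^{N-2}(x_i-x_1)$ yield, in turn,

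$$\begin{gathered}
\mu_N\ge2(N-1)\mu_{N-2},\qquad(d-1)\,\mathbb Ex^{N-1}y=2(N-1)\mu_{N-2}-\mu_N,\\
\mathbb Ex^{N-2}y(y-x)=(d+2)\mu_{N-2}.
\end{gathered}$$

With $\ell=d+2$, we conclude that

$$\mathbb Ex^{N-1}y\le0,\qquad\mathbb Ex^{N-2}y^2\le\ell\mu_{N-2}.\tag{4.3}$$

The GOE moments are $\mu_2=d+1$, $\mu_4=2d^2+5d+5$ and $\mu_6=5d^3+22d^2+52d+41$ (see [Led09]). They satisfy

$$\mu_4\ge2\ell\mu_2,\qquad\mu_6\ge\tfrac{12}5\ell\mu_4.\tag{4.4}$$

In the semicircular case, (4.3) and (4.4) hold with $\ell=1$, since the moments are $1,2,5$.

For $L=3$, we obtain $\mathbb EH=-4\mu_4+4\mathbb Ex^3y+6\mathbb Ex^2y^2\le-\mu_4$.

For $L\ge4$, log-convexity of the even moments gives $\mu_N/\mu_{N-2}\ge\mu_6/\mu_4$. Thus $\mathbb Ex^{N-2}y^2\le\frac5{12}\mu_N$. By (4.3) and the Cauchy–Schwarz inequality,

$$2\mathbb E(x^{N-1}y)_+\le\mathbb E|x^{N-1}y|\le\sqrt{5/12}\,\mu_N<\tfrac23\mu_N.$$

Lemma 4.3 now gives $\mathbb EH<2\big(\tfrac23(L-1)-(L-2)\big)\mu_N\le0$. □

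## 4.3 Global minimisers

For $n\ge d$, define $b$ by $1/a_*=n+d+b\sqrt{nd}$, and put

$$\xi_i=\frac{n+d-\lambda_i}{\sqrt{nd}},\qquad\omega_i=\frac{\lambda_i}n=1+\frac dn-\sqrt{\frac dn}\,\xi_i,\qquad\zeta_i=\xi_i+b.$$

Then $1-a_*\lambda_i=a_*\sqrt{nd}\,\zeta_i$. Optimality of $a_*$ says that $b$ is the zero of the increasing function

$$\beta\longmapsto\mathbb E\big[\omega_1(\xi_1+\beta)^{2L-1}\big].\tag{4.5}$$

By homogeneity, the second variation at $a_*I$ has the sign of

$$\mathcal J=\mathbb E\Big[\omega_1\omega_2H(\zeta_1,\zeta_2)+\frac dn(\zeta_1^L-\zeta_2^L)^2\Big].\tag{4.6}$$

If $\mathcal J<0$, then $a_*I$ is a saddle point. By Proposition 2.3, no global minimiser is then symmetric.

**Theorem 4.5** (Fixed depth). *For every $L\ge3$ there are constants $c_L,C_L>0$ such that the following hold for all $d\ge2$.*

1. *If $n\le c_Ld^{1-1/(L-1)}$, the unique global minimiser is $a_*I$.*
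2. *If $n\ge C_Ld$, every global minimiser has a nonzero skew-symmetric part.*

*Proof.* **Part 1.** Take $c_L\le1/2$, so that $n\le d/2$ and $\vartheta\ge n/(3d)$. Fact A.1 gives $\mathbb E\|I_n-X^\top X/d\|_{\rm op}^{2L}=O_L((n/d)^L)$. Hence

$$\mathcal E_*^{1-1/L}\le\mathcal E(1/d)^{1-1/L}=O_L\big(n(n/d)^{L-1}\big).$$

Proposition 4.1 applies once $n^{L-1}/d^{L-2}$ is small enough in terms of $L$.

**Part 2.** Otherwise there is a sequence with $n/d\to\infty$ and $\mathcal J\ge0$. Pass to a subsequence along which $d$ is constant or tends to infinity.

If $d$ is constant, the central limit theorem shows that $(\xi_1,\xi_2)$ converges in law to a pair of GOE eigenvalues divided by $\sqrt d$. If $d\to\infty$, Fact A.2 shows that it converges to two independent semicircular variables. In both cases, all mixed moments converge by (A.1), and $\omega_1,\omega_2\to1$ in every $L^k$.

Call the limit $(x,y)$. The function (4.5) converges pointwise to $\mathbb E(x+\beta)^{2L-1}$, which has the sign of $\beta$. Hence $b\to0$ and $\mathcal J\to\mathbb EH(x,y)$. This limit is negative by Lemma 4.4, a contradiction. □

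**Theorem 4.6** (Sharp threshold for deep transformers). *For every $\varepsilon\in(0,1)$ there are constants $c_\varepsilon,C_\varepsilon>0$ such that the following hold.*

1. *If $C_\varepsilon\log d\le L\le c_\varepsilon d$ and $n\le(1-\varepsilon)d$, the unique global minimiser is $a_*I$.*
2. *If $C_\varepsilon\le L\le c_\varepsilon d$ and $n\ge(1+\varepsilon)d$, every global minimiser has a nonzero skew-symmetric part.*

*Proof.* **Part 1.** Apply Fact A.1 with $u=\varepsilon\sqrt d/4$. With probability at least $1-2\exp(-\varepsilon^2d/32)$, all nonzero eigenvalues of $W$ lie in $[\varepsilon^2d/16,9d]$. The same fact gives $\mathbb E(1+\lambda_{\max}/d)^{4L}\le C^L$ for $L\le d$. Using the Cauchy–Schwarz inequality on the exceptional event, we get

$$\mathcal E_*\le\mathcal E\Big(\frac1{9d}\Big)\le d\exp(-\varepsilon^2L/72)+d\,C^L\exp(-\varepsilon^2d/64),$$

where $C$ is an absolute constant. For large $C_\varepsilon$ and small $c_\varepsilon$, the assumed range forces $d\ge200$ and $\mathcal E_*\le d^{-10}$. Since $\vartheta\ge1/(d+2)$, Proposition 4.1 applies.

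**Part 2.** It suffices to show that $\mathcal J<0$ eventually along every sequence with $L\to\infty$, $L/d\to0$ and $n\ge(1+\varepsilon)d$.

Let $\mu=d^{-1}\sum_i\omega_i\delta_{\xi_i}$, and let $\Omega_\delta$ be the event of Lemma A.3. Its complement has probability exponentially small in $d$. By (A.1), the Cauchy–Schwarz inequality and $L=o(d)$,

$$\mathbb E\Big[L^2\big(2+\max_i|\xi_i|\big)^{2L}\,\mathbf 1_{\Omega_\delta^c}\Big]\to0\tag{4.7}$$

for each fixed $\delta>0$.

We first show that $b\to0$. Fix $\beta\in(0,1)$, and choose $\delta$ small in terms of $\beta$. On $\Omega_\delta$, the measure $\mu$ has total mass at most $2$, has no mass below $-2-\beta$, and has mass at least $c_\beta>0$ above $2-\beta/2$. Hence

$$\int(\xi+\beta)^{2L-1}d\mu\ge c_\beta(2+\beta/2)^{2L-1}-2^{2L}\to\infty.$$

By (4.7), the function (4.5) is eventually positive at $\beta$. In the same way, it is eventually negative at $-\beta$. So $b\to0$.

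Now write $\frac{d-1}d\mathcal J$ as the expectation of $d^{-2}\sum_{i\ne j}$ of the summand in (4.6). By (4.7), the event $\Omega_\delta^c$ contributes $o(1)$. For small fixed $\delta$ and large $d$, the following hold on $\Omega_\delta$:

$$|\zeta_i|\le3,\qquad\omega_i\ge c',\qquad0.9\le\mu(\mathbb R)\le2,\qquad\mu(|\zeta|\ge1.8)\ge c',\qquad\int(\pm\zeta)_+\,d\mu\le\tfrac12.$$

Here $c'>0$ depends only on $\varepsilon$. The last bound holds because the positive part of a semicircular variable has mean $4/(3\pi)<1/2$.

On $\Omega_\delta$, add the diagonal terms, which are nonnegative since $H(x,x)=2Lx^N$. Then apply Lemma 4.3 and the bound $(\zeta_i^L-\zeta_j^L)^2\le2\zeta_i^{2L}+2\zeta_j^{2L}$. The normalised double sum is at most

$$2\int|\zeta|^{N-1}\Big[(L-1)-0.9(L-2)|\zeta|+\frac{54}{c'}\Big]d\mu.$$

For large $L$, the bracket is at most $2L$ everywhere. It is negative for $|\zeta|\ge1.5$ and at most $-L/2$ for $|\zeta|\ge1.8$. The expression is therefore at most

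$$8L(1.5)^{N-1}-c'L(1.8)^{N-1},$$

which tends to $-\infty$. Hence $\mathcal J<0$ eventually. □

# 5 Relation to existing work

**Looped transformers** The skew-symmetric phase and the case $d=L=2$ are due to Ott [Ott26]. Gatmiry et al. [Gat+24] show that the optimal looped preconditioner is close to $\Sigma^{-1}$ for long contexts. They work with the trace functional that serves as a lower bound in Proposition 2.3. Huang, Wang and Lee [HWL25] obtain small loss at depth logarithmic in $d$.

**Scalar step sizes** Bordelon, Letey and Pehlevan [BLP25] show that gradient flow from zero remains scalar for isotropic data, and they compute the resulting loss when $n$ is proportional to $d$. In the depth range of Theorem 4.6, the limit of this flow is globally optimal for $n\le(1-\varepsilon)d$ and a saddle point for $n\ge(1+\varepsilon)d$. Chen et al. [Che+26] improve on a common scalar step by alternating two steps or adding connections between loops. Our descent directions stay within the model with one shared matrix.

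**Origins of the tools** Futami et al. [Fut+21] study skew-symmetric perturbations of gradient flow. The commutator direction in Lemma 3.2 is the classical norm-reducing direction on a similarity orbit [KN79]. The identities in Lemma 4.4 are instances of the standard loop equations, and the concentration argument in Lemma A.3 follows [GL09].

# 6 Limitations and outlook

For fixed $L\ge3$, the two bounds of Theorem 4.5 differ by a factor of order $d^{1/(L-1)}$. We expect the linear bound to be the correct one, but have not proved this. For $L\geq 3$, we have also not shown that the transition consists of a single crossing, nor identified the non-symmetric minimisers. Theorem 4.6 does not cover depths above $c_\varepsilon d$. For $L=2$ and odd $d$, we reduce the problem to three scalars without proving that their optimal values are unique. All results concern the sparse parametrisation with noiseless Gaussian data.

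# 7 Conclusion

The optimal weight-tied preconditioner acquires a skew-symmetric part in every dimension $d\ge2$ and at every depth $L\ge2$. Two layers need exactly $\lfloor\nu_d\rfloor+1\sim d^2/2$ examples for this to happen. Any fixed larger depth needs $O(d)$ examples, and depths with $\log d\ll L\ll d$ need $(1+o(1))d$.

# A Appendix: Wishart theory

**Fact A.1** (Extreme singular values [DS01, Theorem II.13]). *Consider a $k\times l$ matrix with independent standard normal entries, where $k\ge l$, and let $u\geq0$. With probability at least $1-2\exp(-u^2/2)$, all its singular values lie in $[\sqrt k-\sqrt l-u,\sqrt k+\sqrt l+u]$.*

For $n\ge d$, the choice $u=\delta\sqrt d$ gives

$$\mathbb P\big(\max_i|\xi_i|>2+4\delta+\delta^2\big)\le2\exp(-d\delta^2/2).\tag{A.1}$$

Thus each fixed moment of $\max_i|\xi_i|$ is bounded uniformly in $n\ge d$. Moreover, the $k$-th moment is at most $C^k$ for $k\le d$.

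**Fact A.2** (Limiting spectra [MP67; BY88]). *Let $d\to\infty$ and $d/n\to r\in[0,1]$. If $r>0$, the empirical law of the $\omega_i$ converges weakly in probability to the law with density*

$$\frac{\sqrt{\big(4r-(\omega-1-r)^2\big)_+}}{2\pi r\omega}.$$

*If $r=0$, the empirical law of the $\xi_i$ converges weakly in probability to the semicircle law.*

**Lemma A.3.** *Let $\Omega_\delta$ be the event that $\max_i|\xi_i|\le2+\delta$ and that $\mu=d^{-1}\sum_i\omega_i\delta_{\xi_i}$ is within $\delta$ of the semicircle law in bounded Lipschitz distance. For each $\delta\in(0,1)$ there is $c>0$ such that $\mathbb P(\Omega_\delta^c)\le\exp(-cd)$ for all large $d$ and all $n\ge d$.*

*Proof.* Multiplying the density in Fact A.2 by $\omega$ gives the semicircle law in the variable $\xi=(1+r-\omega)/\sqrt r$. For $r=0$, the weights tend to $1$ uniformly on $|\xi|\le3$. Passing to subsequences and using (A.1), we see that $\mu$ converges in probability to the semicircle law, uniformly in $n\ge d$.

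Resampling one of the $d$ independent rows of $X$ changes $W$ by a matrix of rank at most $2$. It therefore changes the number of eigenvalues in any interval by at most $4$. By the bounded differences inequality, this number deviates from its mean by $\delta'd$ with probability at most $2\exp(-\delta'^2d/8)$. Apply this to a sufficiently fine finite partition of $\{|\xi|\le3\}$, on which $\omega$ is a bounded $1$-Lipschitz function of $\xi$. Together with (A.1), this proves the claim. □

# B Appendix: deferred proofs

## B.1 Proof of Lemma 3.1

With $C=A^\top A$, expanding the square gives

$$\begin{aligned}f={}&d-4nt+2\mathbb E\operatorname{tr}(AWAW)+4\mathbb E\operatorname{tr}(CW^2)\\&-4\mathbb E\operatorname{tr}(CWAW^2)+\mathbb E\operatorname{tr}(CWAW^2A^\top W).\end{aligned}$$

Gaussian integration by parts gives the following rule inside an expectation. A factor $W_{ab}$ may be replaced by $n\delta_{ab}$, provided we add, for each other factor $W_{ij}$, the term in which $W_{ab}W_{ij}$ is replaced by $\delta_{ai}W_{bj}+\delta_{aj}W_{bi}$. For fixed matrices $M,N$, this yields

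$$\Psi_1(M):=\mathbb E[WMW]=n^2M+nM^\top+n(\operatorname{tr}M)I,$$

$$\begin{aligned}\Psi_2(M,N):={}&\mathbb E[WMWNW]\\={}&n^3MN+n^2\big[M^\top N+MN^\top+N^\top M^\top+(\operatorname{tr}M)N+(\operatorname{tr}N)M+\operatorname{tr}(MN)I\big]\\&+n\big[M^\top N^\top+NM+N^\top M+NM^\top+(\operatorname{tr}M)N^\top+(\operatorname{tr}N)M^\top\big]\\&+n\big[\operatorname{tr}M\operatorname{tr}N+\operatorname{tr}(MN^\top)\big]I,\end{aligned}$$

$$\begin{aligned}\Psi_3(M,N):={}&\mathbb E[\operatorname{tr}(MW)WNW]\\={}&n(\operatorname{tr}M)\Psi_1(N)+M^\top\Psi_1(N)+\Psi_1(N)M+\Psi_1(MN+NM^\top).\end{aligned}$$

The first three expectations in the expansion of $f$ are therefore $n(ns+c+t^2)$, $nmc$ and $n(vu+etc)$. For the fourth, apply the rule to the third factor $W$:

$$\mathbb E[WAW^2A^\top W]=m\Psi_2(A,A^\top)+\Psi_2(A,A)+\Psi_2(A^\top,A^\top)+\Psi_3(A,A^\top)+\Psi_3(A^\top,A).$$

The second and third terms are transposes of each other, as are the last two. The required traces are

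$$\begin{aligned}
\tfrac1n\operatorname{tr}C\Psi_2(A,A^\top)&=(n^2+n)\beta+2\alpha+2(n+1)(\gamma+tu)+nc^2+cs+ct^2,\\
\tfrac1n\operatorname{tr}C\Psi_2(A,A)&=(n+1)(\alpha+\beta+2tu)+(n^2+n+2)\gamma+c^2+ncs+ct^2,\\
\tfrac1n\operatorname{tr}C\Psi_3(A,A^\top)&=(n+1)(\alpha+\beta+2\gamma)+(n^2+n+2)tu+c^2+cs+nct^2.
\end{aligned}$$

Their sum with weights $m,2,2$ is

$$(n+1)p\beta+2q\alpha+2g(\gamma+tu)+pc^2+qc(s+t^2).$$

Collecting terms gives (3.1). □

## B.2 Proof of Lemma 3.3

**Step 1: Separating the dimension.** We have $\theta=C_2-y^2/(2P)$ and $\eta=C_1-3y^2/(2w)$. Put $b=2-t$, and write

$$P=P_0+d(n^2+n+2),\quad w=w_0+d(n^2+3n+4),\quad y=y_0+d(n+1)b,\quad p=p_0+nd,$$

where

$$\begin{gathered}P_0=(n+1)(n^2+n+10),\qquad w_0=n^3+6n^2+21n+20,\\y_0=2(n^2+3n+4)-(2n^2+5n+5)t,\qquad p_0=n^2+n+4.\end{gathered}$$

By the Cauchy–Schwarz inequality,

$$\frac{y^2}P\le\frac{y_0^2}{P_0}+\frac{d(n+1)^2b^2}{n^2+n+2},\qquad\frac{y^2}w\le\frac{y_0^2}{w_0}+\frac{d(n+1)^2b^2}{n^2+3n+4}.$$

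Using $\tau\ge0$ and $\sigma\ge t^2/d$, and dividing polynomials in $n$, we obtain

$$\theta\ge\frac{(n^2+3)db^2}{2(n^2+n+2)}+\frac{2p_0t^2}d-2-(4n-6)t+(3n-3)t^2+\frac{R_1}{P_0},\tag{B.1}$$

$$\eta\ge\frac{(5-n^2)db^2}{2(n^2+3n+4)}+\frac{2p_0t^2}d+6+(4n-14)t+(11-n)t^2+\frac{R_2}{w_0}.\tag{B.2}$$

The remainders are

$$\begin{aligned}
R_1&=(4n^2+60n+48)-(16n^2+124n+100)t+\tfrac12(23n^2+122n+95)t^2,\\
R_2&=24(n^2-n-4)-48(n^2-2n-5)t+\tfrac92(5n^2-18n-35)t^2.
\end{aligned}$$

Without its first two terms, the right side of (B.1) is a quadratic in $t$ with positive leading coefficient. This proves that $\theta$ is bounded below.

**Step 2: The case $n\le6$.** We use

$$\frac{2p_0t^2}d+\frac{d(n-1)^2b^2}{2p_0}\ge2(n-1)bt,\qquad\frac{n^2+3}{n^2+n+2}-\frac{(n-1)^2}{p_0}\ge\frac2{n+1}.$$

The second inequality is checked directly for $n=1,\dots,6$. Since $d\ge2$, inequality (B.1) gives

$$\theta\ge\frac{2(2-t)^2}{n+1}-2+2t+(n-1)t^2+\frac{R_1}{P_0}=\frac{k_0-k_1t+k_2t^2}{P_0},$$

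with the following coefficients.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $k_0$ | 160 | 216 | 264 | 292 | 288 | 240 |
| $k_1$ | 288 | 444 | 616 | 792 | 960 | 1108 |
| $k_2$ | 144 | 295.5 | 554 | 985.5 | 1680 | 2751.5 |

In every column $k_1^2<4k_0k_2$, so $\theta>0$.

**Step 3: The case $n\ge7$.** Add four times (B.1) to (B.2). The coefficient of $db^2$ is at least

$$2-\frac2n-\frac n{2(n+3)}\ge\frac43,$$

and the coefficient of $t^2/d$ is at least $10n^2$. The polynomial $4R_1/P_0+R_2/w_0$ has nonnegative constant and quadratic coefficients. Its linear coefficient is $-\epsilon_n$, where

$$0\le\epsilon_n=\frac{4(16n^2+124n+100)}{P_0}+\frac{48(n^2-2n-5)}{w_0}\le14+3.$$

Hence

$$\eta+4\theta\ge\tfrac43db^2+\frac{10n^2t^2}d-2-(12n-10+\epsilon_n)t+(11n-1)t^2.$$

Now use $\frac9{10}db^2+10n^2t^2/d\ge6nbt$ and $(\frac43-\frac9{10})d\ge\frac{13}{15}$. This gives

$$\eta+4\theta\ge\tfrac{22}{15}+\big(\tfrac{98}{15}-\epsilon_n\big)t+\big(5n-\tfrac2{15}\big)t^2\ge\tfrac{22}{15}-11|t|+34t^2>0.\qquad\square$$
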